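# FIVE SIGNS AND A COUPLING: AN ELEMENTARY PROOF OF THE QUADRATIC BARRIER FOR EFX

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When values are seen only through noise, envy-freeness up to any item (EFX) can cost far more than envy-freeness up to one item (EF1). Anonymous (2026) showed that repairing envy between two agents with coverage valuations, from a pool of $m$ goods, can require more than $m^2/32$ Bernoulli observations if the target is $\varepsilon$-EFX or $\varepsilon$-envy-freeness with $\varepsilon\le 1/128$. That proof passes through parameter recovery, Kullback–Leibler divergence, Pinsker's inequality and Assouad's lemma. We prove the theorem with none of these, and obtain the bound $m^2/6$ for every $\varepsilon<1/32$ and every even $m\ge2$. The idea is to choose a valuation in which the hidden parameter appears only inside a fifth power. A fourth moment and a union bound then finish the proof. The same family in fact needs $\Omega(m^{5/2})$ observations, which answers the question of whether coverage instances harder than quadratic exist.

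## 1 INTRODUCTION

An allocation is *envy-free* (EF) when each agent likes their own bundle at least as much as any other. For indivisible goods one usually settles for less: EF1 tolerates envy that a well-chosen deletion from the envied bundle removes (Lipton et al., 2004), and EFX tolerates only envy that every single deletion removes (Caragiannis et al., 2019).

The cost of reaching these notions has been studied with exact value queries (Oh et al., 2021) and, for envy-freeness with additive valuations, with Gaussian noise (Li et al., 2026). Anonymous (2026) considers noisy bundle values in the setting of Bentert et al. (2025), where spare goods are added to an allocation that cannot be changed. The main theorem there gives two-agent instances on which approximate EFX takes quadratically many observations, although EF1 takes none.

The only earlier proof we know is the one in that paper. It hides $m/2$ bits in a linear term of the valuation, shows that a fair output is close to the hidden set in Hamming distance, and decodes the output into an estimate of the bits. It then bounds the Kullback–Leibler divergence of one observation, sums over an adaptive transcript by the chain rule, and applies Pinsker's inequality and Assouad's lemma. The theorem, however, asserts only that a hard family exists. With a different family these steps become unnecessary.

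**Why a fifth power.** Give half the goods the sign $+1$ and half the sign $-1$, at random. The sum of the signs in a set, divided by $m$, is $1/2$ for the positive half and typically $O(m^{-1/2})$ for a set chosen in advance. Taking fifth powers leaves the first quantity at the constant $1/32$ and reduces the second to $O(m^{-5/2})$. Deleting so small a term from the valuation is unlikely to change even one of the answers an algorithm receives. Once the term is deleted, the answers do not depend on the signs.

**Earlier ideas.** Comparing a function that hides a random partition with its symmetrized version is the method behind value-oracle lower bounds for submodular maximization (Mirrokni et al., 2008; Feige et al., 2011; Vondrák, 2013). Those proofs modify the two functions until they agree on nearly balanced sets, a step designed to preserve submodularity rather than coverage. Here the noise makes that step unnecessary.

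Our weights form a planted parity distribution. Feldman et al. (2018) prove lower bounds for such distributions against statistical algorithms, including algorithms that see one bit of each sample. The scale $m^{d/2}$ for parities of length $d$ appears in their work, up to logarithmic factors. Our coupling is the familiar "identical until bad" argument (Bellare & Rogaway, 2006). The two fixed items and the pairing of the pool come from Anonymous (2026). Our contribution is to combine these ideas into a short proof, which invokes no result from any of these papers.

**Contributions.**

1. **An elementary proof.** We prove the quadratic barrier in full, with a larger constant and a wider range of tolerances (Thm. 3.1). The argument uses no divergences and no decoding, and it treats all even $m$ alike.
2. **Two by-products.** Replacing $5$ by any odd $d$ gives a lower bound of order $m^{d/2}$ for $\varepsilon<2^{-d}$ (Prop. 3.5). The same coupling also gives a family of complexity exactly $\Theta(m^2)$ (Prop. 3.6). Neither is needed for Thm. 3.1.

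## 2 THE MODEL

We use the model of Anonymous (2026), restricted to two agents $a_1,a_2$.

**Allocations.** A set $P$ of initial items is divided by a fixed allocation $\sigma$, and a pool $R$ holds $m$ further goods. An *extension* $\rho$ gives the agents disjoint subsets of $R$. It is *within budget* if $|\rho(a_1)|+|\rho(a_2)|\le k$. Agent $a_i$ then holds $B_i=\sigma(a_i)\cup\rho(a_i)$, and has a monotone valuation $v_i:2^{P\cup R}\to[0,1]$.

**Fairness notions.** For $\varepsilon\ge0$, an extension is *$\varepsilon$-EFX* if

$$v_i(B_i)\ \ge\ v_i(B_j\setminus\{g\})-\varepsilon\qquad\text{for all } i\ne j \text{ and all } g\in B_j. \tag{1}$$

It is *$\varepsilon$-EF1* if, whenever $B_j\neq\emptyset$, the inequality holds for at least one $g\in B_j$. It is *$\varepsilon$-EF* if the inequality holds with nothing deleted. The exact notions have $\varepsilon=0$. By monotonicity, an $\varepsilon$-EF extension is $\varepsilon$-EFX.

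**Coverage valuations.** In a *coverage* valuation each item covers a subset of a finite universe with non-negative weights. The value of a bundle is the total weight covered by its items.

**Observations.** An algorithm may request any agent $a_i$ and bundle $B$, and receives a fresh Bernoulli variable of mean $v_i(B)$. It may be randomized and adaptive, and it knows the family of instances. Its cost is the largest number of observations it draws on any run.

## 3 THE QUADRATIC BARRIER FROM A PARITY

The following statement contains Theorem 3.1 of Anonymous (2026), which has $\varepsilon\le1/128$ and the conclusion "more than $m^2/32$".

**Theorem 3.1** (Quadratic Barrier). *For each even $m\ge2$ there are instances $\mathcal J_m(\theta)$, indexed by $\theta\in\{0,1\}^{m/2}$, with the following properties. Each has two agents with coverage valuations, two initial items, $m$ pool goods, budget $m/2$ and Bernoulli observations, and each has an exactly envy-free extension within budget. If $\varepsilon<1/32$ and an algorithm returns, for every $\theta$, an $\varepsilon$-EFX extension within budget with probability at least $2/3$, then it draws at least $m^2/6$ observations. This remains true with $\varepsilon$-EF in place of $\varepsilon$-EFX.*

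**The hard family.** Let $\sigma(a_1)=\emptyset$, $\sigma(a_2)=P=\{g^*,g^\circ\}$ and $R=\{r_1,\dots,r_m\}$. Put $v_2(B)=\frac12|B\cap P|$. This valuation is additive, hence coverage, and under it $a_2$ envies no one in any extension.

The parameter $\theta$ gives opposite signs to the two goods of each consecutive pair:

$$\chi_\theta(r_{2i-1})=(-1)^{\theta_i},\qquad \chi_\theta(r_{2i})=-(-1)^{\theta_i}.$$

Let $S_\theta$ be the set of the $m/2$ positive goods, and define the *bias* of $S\subseteq R$ by

$$b_\theta(S)=\frac1m\sum_{r\in S}\chi_\theta(r).$$

The valuation $v_1^\theta$ is the coverage valuation on the universe $R^5$ of ordered five-tuples, repetitions allowed, with weights

$$w(u_1,\dots,u_5)=\frac{1+\chi_\theta(u_1)\cdots\chi_\theta(u_5)}{m^5}\ \ge\ 0. \tag{2}$$

A pool good covers the tuples in which it occurs. The item $g^*$ covers every tuple, and $g^\circ$ covers none.

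Five negative signs have a negative product, so every tuple of positive weight contains a positive good. Thus $S_\theta$ is worth as much as $g^*$. The first lemma shows that a set within budget can come close to this value only if its bias is positive. All three lemmas are proved in Appx. A.

**Lemma 3.2** (Values and Feasibility). *For every $\theta$:*

*(i) The valuation $v_1^\theta$ takes values in $[0,1]$ and equals $1$ on bundles containing $g^*$. On any other bundle $B$, with $S=B\cap R$,*

$$v_1^\theta(B)=1-\Big(1-\frac{|S|}{m}\Big)^5+b_\theta(S)^5. \tag{3}$$

*(ii) Giving $S_\theta$ to $a_1$ is exactly envy-free and within budget. The empty extension is exactly EF1.*

*(iii) If $\varepsilon<1/32$, every $\varepsilon$-EFX extension $\rho$ within budget has $b_\theta(\rho(a_1))>0$.*

A set chosen without knowledge of $\theta$ has a small bias, which is as likely to be negative as positive.

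**Lemma 3.3** (Random Signs). *For fixed $S\subseteq R$ and uniformly random $\theta$,*

$$\Pr[b_\theta(S)>0]\le\frac12\qquad\text{and}\qquad \mathbb E\,|b_\theta(S)|^5\le\frac1{m^2}.$$

The last lemma passes from fixed sets to adaptive algorithms.

**Lemma 3.4** (Coupling). *Let $\theta$ be a uniformly random index in a finite family of instances that differ only in their valuations $v_i^\theta$. Suppose that*

*(a) each fixed extension within budget is $\varepsilon$-EFX with probability at most $p$, and*

*(b) there are numbers $\bar v_i(B)\in[0,1]$, not depending on $\theta$, with $\mathbb E\,|v_i^\theta(B)-\bar v_i(B)|\le\gamma$ for all $i$ and $B$.*

*Then an algorithm drawing at most $T$ Bernoulli observations returns an $\varepsilon$-EFX extension within budget with probability at most $p+T\gamma$, averaged over $\theta$.*

*Proof of Thm. 3.1.* Lem. 3.2(i) and (ii) give the stated properties of the instances. By Lem. 3.2(iii) and Lem. 3.3, condition (a) holds with $p=1/2$. Let $\bar v_2=v_2$, and obtain $\bar v_1$ from Lem. 3.2(i) by deleting the term $b_\theta(S)^5$. By Lem. 3.3, condition (b) holds with $\gamma=1/m^2$. An algorithm that draws at most $T$ observations and succeeds with probability at least $2/3$ for every $\theta$ therefore satisfies

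$$\frac23\ \le\ \frac12+\frac{T}{m^2},$$

so $T\ge m^2/6$. An algorithm for $\varepsilon$-EF is also an algorithm for $\varepsilon$-EFX, so it obeys the same bound. □

### 3.1 COVERAGE INSTANCES CAN BE HARDER THAN QUADRATIC

Anonymous (2026, Appx. G) asks whether some EF-feasible coverage instances, with two agents and budget $m/2$, need more than order $m^2$ observations. The family above does, as a higher moment shows.

**Proposition 3.5** (Higher Exponents). *Let $d\ge1$ be odd and $\varepsilon<2^{-d}$. With $d$-tuples in place of five-tuples, the lower bound of Thm. 3.1 becomes $\frac16(2m/d)^{d/2}$.*

The proof is in Appx. B.1. Taking $d=5$ gives $\Omega(m^{5/2})$ for all $\varepsilon\le1/128$. Since $d$ is arbitrary, no bound polynomial in both $m$ and $1/\varepsilon$ holds on this class of instances.

### 3.2 A FAMILY ON WHICH THE EXPONENT IS EXACTLY TWO

A separate result of Anonymous (2026, Prop. 3.4) shows that $O(m^2)$ observations suffice on the family used there. Prop. 3.5 rules this out for $\mathcal J_m(\theta)$. Lem. 3.4 also yields a family with matching bounds, in which the hidden object is a single pair of goods.

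**Proposition 3.6** (Matching Bounds). *Let $m\ge4$ be even and $\varepsilon<1/16$. There is a family of two-agent coverage instances with two initial items, $m$ pool goods and budget $m/2$, on which the empty extension is exactly EF1 and the following hold. Reaching $\varepsilon$-EFX within budget with probability $2/3$ on every instance takes at least $m^2/8$ Bernoulli observations. With $32m^2$ observations, an exactly envy-free extension within budget can be found with probability at least $3/4$.*

The construction and proof are in Appx. B.2.

## 4 CONCLUSION

The quadratic barrier follows from two facts about one valuation. An extension chosen without knowledge of $\theta$ succeeds at most half the time, and each observation has probability at most $1/m^2$ of differing from an answer generated without $\theta$. Longer parities raise the exponent as the tolerance shrinks. We have not determined the worst-case complexity over coverage valuations at a fixed tolerance such as $1/128$, where our lower bound is $\Omega(m^{5/2})$.

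## APPENDIX

## A PROOFS OF THE LEMMAS IN §3

### A.1 Values and Feasibility

*Proof of Lem. 3.2.* (i) For any $X\subseteq R$, summing (2) over $X^5$ gives

$$w(X^5)=(|X|/m)^5+b_\theta(X)^5.$$

Since $b_\theta(R)=0$, the whole universe has weight $1$. This gives the range of $v_1^\theta$ and the value of bundles containing $g^*$. Any other bundle leaves exactly $(R\setminus S)^5$ uncovered. Taking $X=R\setminus S$, for which $b_\theta(X)=-b_\theta(S)$, gives (3).

(ii) We have $|S_\theta|=m/2$ and $b_\theta(S_\theta)=1/2$, so (3) gives $v_1^\theta(S_\theta)=1$ and $a_1$ has no envy. Under the empty extension, deleting $g^*$ from $B_2$ leaves a bundle worth $0$ to $a_1$. Agent $a_2$ has no envy in either case.

(iii) Put $S=\rho(a_1)$. The bundle $B_2\setminus\{g^\circ\}$ contains $g^*$, so (1) requires $v_1^\theta(S)\ge1-\varepsilon$. Since $|S|\le m/2$, (3) gives $b_\theta(S)^5\ge\frac1{32}-\varepsilon>0$. □

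### A.2 Random Signs

*Proof of Lem. 3.3.* A pair $\{r_{2i-1},r_{2i}\}$ contributes to the bias only if exactly one of its goods lies in $S$. Hence $m\,b_\theta(S)=\xi_1+\dots+\xi_\ell$ is a sum of $\ell\le m/2$ independent uniform signs. Its distribution is symmetric about $0$, which proves the first claim.

In the expansion of its fourth power, only the terms $\xi_i^4$ and $\xi_i^2\xi_j^2$ have nonzero mean. Since $|b_\theta(S)|\le1$,

$$\mathbb E\,|b_\theta(S)|^5\ \le\ \mathbb E\,b_\theta(S)^4\ =\ \frac{\ell+3\ell(\ell-1)}{m^4}\ \le\ \frac{3}{4m^2}\ \le\ \frac1{m^2}.\qquad\square$$

### A.3 The Coupling

*Proof of Lem. 3.4.* Let $Z_1,\dots,Z_T$ be uniform on $[0,1]$, independent of one another, of $\theta$, and of the algorithm's coins. Run the algorithm twice with the same coins.

- The *real run* answers its $t$-th request $(a_i,B)$ with $\mathbf 1[Z_t\le v_i^\theta(B)]$. This is exactly the Bernoulli model.
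- The *blind run* answers its $t$-th request $(a_i,B)$ with $\mathbf 1[Z_t\le\bar v_i(B)]$. It is stopped without output if it asks for more than $T$ observations.

The blind run is independent of $\theta$. By (a), the probability that it returns an extension within budget that is $\varepsilon$-EFX for instance $\theta$ is at most $p$.

Let $E_t$ be the event that the blind run makes a $t$-th request and the two rules answer that request differently. Condition on the coins and on $Z_1,\dots,Z_{t-1}$. This fixes the request $(a_i,B)$, if there is one, and leaves $\theta$ and $Z_t$ independent and uniform. The answers differ only if $Z_t$ falls between $v_i^\theta(B)$ and $\bar v_i(B)$, which by (b) has probability at most $\gamma$. Hence $\Pr[E_t]\le\gamma$.

If no $E_t$ occurs, then by induction on $t$ the two runs make the same requests and receive the same answers, so they have the same output. By the union bound, the real run succeeds with probability at most $p+T\gamma$. □

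## B PROOFS OF THE TWO BY-PRODUCTS

### B.1 Proof of Prop. 3.5

Replace $5$ by $d$ in the construction. Because $d$ is odd, the proof of Lem. 3.2 is unchanged, with $2^{-d}$ in place of $1/32$. Condition (a) of Lem. 3.4 therefore holds with $p=1/2$.

For condition (b), put $q=(d+1)/2$ and write $m\,b_\theta(S)=\xi_1+\dots+\xi_\ell$ as in Appx. A.2. The mean of $(\xi_1+\dots+\xi_\ell)^{2q}$ counts the index sequences of length $2q$ in which every index occurs an even number of times. Each such sequence arises by pairing the $2q$ positions and assigning an index to each pair. Their number is thus at most $(1\cdot3\cdots d)\,\ell^q\le(dm/2)^q$. By Jensen's inequality,

$$\mathbb E\,|b_\theta(S)|^d\ \le\ \big(\mathbb E\,b_\theta(S)^{2q}\big)^{d/(2q)}\ \le\ \Big(\frac d{2m}\Big)^{d/2}.$$

Lem. 3.4 with this value of $\gamma$ gives $T\ge\frac16(2m/d)^{d/2}$. □

### B.2 Proof of Prop. 3.6

*The family.* Keep $P$, $R$ and $\sigma$ as in §3. There is one instance for each of the $N=\binom m2$ pairs $H\subseteq R$. Take as universe the sets $X\subseteq R$ with $|X\cap H|=1$, with equal weights summing to $1$, and let each pool good cover the sets that contain it. A random such $X$ contains one uniformly chosen member of $H$, and contains each good outside $H$ independently with probability $1/2$. The weight covered by $S\subseteq R$ is therefore

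$$f_H(S)=1-2^{-|S|}+2^{-|S|}\,\mathbf 1[H\subseteq S].$$

Put

$$v_1^H(B)=\tfrac12\mathbf 1[g^*\in B]+\tfrac12f_H(B\cap R),\qquad v_2(B)=1-2^{-|B|}.$$

The first is a non-negative combination of coverage valuations, hence coverage. The second is coverage on the uniformly weighted universe of all subsets of $P\cup R$. Giving $H$ to $a_1$ is within budget and exactly envy-free, since $v_1^H(H)=v_1^H(P)=\frac12$ and $v_2(H)=v_2(P)=\frac34$. The empty extension is EF1 because $v_1^H(\{g^\circ\})=0$.

*Lower bound.* Let $\rho$ be $\varepsilon$-EFX, and write $S=\rho(a_1)$ and $S'=\rho(a_2)$. Deleting $g^\circ$ in (1) gives

$$f_H(S)\ \ge\ 1+f_H(S')-2\varepsilon\ >\ \tfrac78+f_H(S').$$

Nonempty sets have $f_H\ge\frac12$, so $S'=\emptyset$ and $v_2(B_2)=\frac34$. If $|S|\ge4$, then $a_2$ values $S$ at $\frac78$ or more after any deletion, contrary to (1). So $|S|\le3$, and $f_H(S)>\frac78$ then forces $H\subseteq S$. A fixed extension thus succeeds for at most three pairs, and condition (a) of Lem. 3.4 holds with $p=3/N$.

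Obtain $\bar v$ by deleting the last term of $f_H$. A set $S$ contains at most $2^{|S|}$ pairs, so condition (b) holds with $\gamma=1/(2N)$. Lem. 3.4 gives $T\ge\frac43N-6$, which is at least $m^2/8$ for $m\ge4$.

*Upper bound.* For a pair $J\subseteq R$, the value $v_1^H(J\cup\{g^*\})$ is $1$ if $J=H$ and $\frac78$ otherwise. Start with all $N$ pairs as candidates. While at least two remain, choose two, observe this value once for each, and discard any candidate that returns $0$. Give the last remaining pair to $a_1$.

The pair $H$ is never discarded, and each round discards a candidate with probability at least $\frac18$. The expected number of observations is therefore at most $16(N-1)<8m^2$. Stop with an arbitrary output if the procedure has not finished after $32m^2$ observations. By Markov's inequality this happens with probability at most $1/4$. □
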